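# Near-Blackwell Optimality and the Sample Complexity of Every Optimality Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to logarithmic factors, the sample complexity of every optimality order, from gain to Blackwell optimality, in general finite MDPs with $n$ states and $m$ state-action pairs. We call a policy $\epsilon$-optimal of order $k$ if it is exactly $k$-optimal in some MDP within Kullback-Leibler divergence $\epsilon^2$ of the true one at every pair. First, we show that $O(m\log(m/\delta)/\epsilon^2)$ queries yield an $\epsilon$-Blackwell optimal policy with probability $1-\delta$. No assumption is made on ties, communication, diameter or mixing. Then, we also require the output to be exactly optimal on every MDP once $\epsilon$ is small enough. For finitely valued rewards, the complexity of order $k$ becomes $\widetilde\Theta\big((m+n\sqrt{\min(k+2,n)})/\epsilon^2\big)$. For Blackwell optimality, this is $\widetilde\Theta((m+n^{3/2})/\epsilon^2)$.

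## 1 INTRODUCTION

Gain optimality, bias optimality and the higher orders of Veinott (1969) form a hierarchy that ends with Blackwell optimality (Blackwell, 1962). The statistical cost of its first level is well understood. Much less is known about the others.

Boone and Gaujal (2023) proved that, in deterministic MDPs, a learner can certify Blackwell optimality only where it coincides with bias optimality. Boone and Tuynman (2025) extended this collapse to communicating MDPs. They also gave an algorithm whose error probability vanishes on each fixed instance. Neither result says what a given number of samples buys on an arbitrary MDP. That requires a notion of approximation, and Boone and Gaujal (2023) conclude by asking for one, for a minimax PAC theory based on it, and for a treatment of stochastic transitions. This paper addresses the three questions.

**Our contributions.** We measure near-optimality by the size of the smallest change of the model that makes the policy exactly optimal. The change may not create transitions or alter deterministic rewards, so the optimality orders remain distinct.

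We prove that near-Blackwell optimality is learnable in every finite MDP with $O(\log(m/\delta)/\epsilon^2)$ samples per pair (Theorem 1). This can be far fewer than the number of successors of a pair. Learning the model itself to that precision takes about $n/\epsilon^2$ samples per pair.

We then consider learners that are also eventually exact on every MDP, including those with ties. At order $k$, this costs an additional $\widetilde\Theta(n\sqrt{\min(k+2,n)}/\epsilon^2)$ samples (Theorems 2 and 3). Thus the hierarchy, which collapses for certification, has a cost that grows with the order in the PAC setting.

**Related Work.** Minimax rates with a generative model are known for discounted values and for the gain (Gheshlaghi Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020; Zurek and Chen, 2026). Those guarantees do not separate policies of equal gain. Yu and Heidt (2026) study approximations of bias optimal policies in multichain MDPs. We know of no earlier minimax result for the higher orders.

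Several of our tools have earlier sources. Judging an answer by a nearby problem that it solves exactly is the backward error of Wilkinson (1963). Replacing a model by one with the same Bellman updates is the value equivalence of Grimm et al. (2020). Treating values as elements of an ordered field is classical (Hordijk et al., 1985). Our concentration step adapts the leave-one-out argument of Agarwal et al. (2020) and the monotone bracketing of Zurek and Chen (2026). Li et al. (2020) break ties by perturbing rewards, while we perturb transitions. Theorem 2 selects among countably many closed sets in the manner of Dembo and Peres (1994), and its square root comes from uniformity testing (Paninski, 2008). The main new tool is Proposition 2: generically, one linear equation per pair, together with a support condition, preserves Blackwell optimality.

## 2 BLACKWELL OPTIMALITY AND ITS APPROXIMATION

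An MDP $M$ has a set $\mathcal S$ of $n$ states and a set $\mathcal Z$ of $m\ge n$ state-action pairs. Querying $z\in\mathcal Z$ returns a state drawn from $P(z)$ and an independent reward drawn from $q(z)$, of mean $r(z)$. Rewards are sub-Gaussian, with a constant that the learner need not know. Policies are stationary and deterministic, and we write $(x,a)\in\pi$ when $\pi(x)=a$. For a distribution $p$ and a function $f$, we write $pf:=\sum_y p(y)f(y)$.

### 2.1 Optimality orders

Let $\beta$ be the discount factor and $\eta:=1-\beta$. The discounted value $v^\pi(x)$ belongs to the field $\mathbb F$ of real rational functions of $\eta$. We order $\mathbb F$ by the sign for small $\eta>0$. The *order* $\operatorname{ord}f$ is the exponent of the first nonzero term in the Laurent series of $f$ at $0$, with $\operatorname{ord}0=\infty$.

The Bellman equations
$$Q(z)=r(z)+\beta P(z)v,\qquad v(x)=\max_a Q(x,a)\tag{1}$$
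have a unique solution $(Q^*,v^*)$ over $\mathbb F$. For $k\in\{-1,0,1,\dots,\infty\}$, the set of *$k$-optimal* policies is
$$\Pi^*_k(M):=\{\pi:\ \operatorname{ord}(v^*(x)-v^\pi(x))\ge k+1\text{ for all }x\}.$$
Orders $-1$, $0$ and $\infty$ are gain, bias and Blackwell optimality. The Blackwell optimal policies are exactly those that are greedy for $Q^*$ (Puterman, 1994, Chapters 6 and 10).

### 2.2 Near-optimality

Let $\mathrm{KL}_z(M'\|M):=\mathrm{KL}(q'(z)\|q(z))+\mathrm{KL}(P'(z)\|P(z))$ be the divergence of one sample of $z$.

**Definition 1.** The set of *$\epsilon$-optimal policies of order $k$* is
$$\Pi^\epsilon_k(M):=\bigcup\Big\{\Pi^*_k(M'):\ \max_z \mathrm{KL}_z(M'\|M)\le\epsilon^2\Big\}.$$
Elements of $\Pi^\epsilon_\infty(M)$ are called *$\epsilon$-Blackwell optimal*.

By the chain rule and Pinsker's inequality, the laws of $t$ steps of any controller in $M$ and in $M'$ satisfy
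$$\mathrm{TV}\le\epsilon\sqrt{t/2}.\tag{2}$$
An $\epsilon$-Blackwell optimal policy is therefore Blackwell optimal in a model that takes $\Omega(\epsilon^{-2})$ observations to tell from the truth.

The choice of divergence matters. Total variation would allow mixing every $P(z)$ with the uniform distribution. A policy that is uniquely optimal at the single discount factor $1-\epsilon$ would then always count as near-Blackwell optimal. Definition 1 forbids new transitions, and higher orders keep their meaning.

**Example 1.** Suppose that every policy reaches an absorbing goal almost surely. The goal is entered through a single deterministic transition of reward $1$, and all other rewards are $0$. If that transition is taken at time $\tau$, then $v^\pi=1-\eta\,\mathbb E^\pi[\tau]+O(\eta^2)$. So $\Pi^\epsilon_0$ contains all policies. For small $\epsilon$, the set $\Pi^\epsilon_1$ contains only those that minimize $\mathbb E^\pi[\tau]$ in a nearby model.

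**Proposition 1.**

*(i) Fix the supports of the $P(z)$, and fix the deterministic rewards. For almost every kernel with these supports and almost all means of the other rewards, there is $\epsilon(M)>0$ such that $\Pi^\epsilon_k(M)=\Pi^*_k(M)$ for all $k$ and all $\epsilon\le\epsilon(M)$.*

*(ii) If $M$ has rewards in $[0,1]$ and finite diameter $D\geq1$, every policy in $\Pi^\epsilon_0(M)$ has gain within $11\epsilon\sqrt D$ of the optimum.*

The proof is in Appendix A.

## 3 PAC IDENTIFICATION IN GENERAL MDPS

A *learner* receives $\epsilon\in(0,1)$, makes at most $T(\epsilon)$ adaptively chosen queries, and returns a policy $\hat\pi$. The confidence parameter $\delta\in(0,1)$ is fixed.

**Definition 2.** On a class $\mathcal M$ of MDPs, a learner is

- *PAC of order $k$* if $\mathbb P^M\{\hat\pi\in\Pi^\epsilon_k(M)\}\ge1-\delta$ for all $M\in\mathcal M$ and all $\epsilon$;
- *exact of order $k$* if every $M\in\mathcal M$ has a threshold $\epsilon_0(M)>0$ such that $\mathbb P^M\{\hat\pi\in\Pi^*_k(M)\}\ge1-\delta$ for all $\epsilon<\epsilon_0(M)$.

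The learner does not know $\epsilon_0(M)$. Exactness is therefore compatible with the impossibility results on certification.

### 3.1 The cost of near-Blackwell optimality

**Theorem 1.** *For every finite MDP $M$, Algorithm 1 with*
$$N\ge\frac{4}{\epsilon^2}\log\frac{14mn^2}{\delta}$$
*queries per pair returns an $\epsilon$-Blackwell optimal policy with probability at least $1-\delta$.*

**Remark 1.** On the generic instances of Proposition 1(i), the output is exactly Blackwell optimal except with probability $14mn^2e^{-N\epsilon(M)^2/4}$. These include instances where bias optimality does not decide, as in Example 1. By Proposition 1(ii), the gain loss is $O(\sqrt{D\log(m/\delta)/N})$. This recovers the optimal rate for non-adaptive sampling of Zurek and Chen (2026).

### 3.2 The cost of ties

Let $\mathcal R\subset\mathbb R$ be finite and let $1\le b\le n$. Denote by $\mathcal M(\mathcal R,b)$ the class of MDPs with rewards in $\mathcal R$ and at most $b$ successors per pair. The supports are unknown. The case $b=1$ is that of deterministic MDPs, and $b=n$ imposes no restriction on transitions. Set
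$$d:=\min(k+2,b),\qquad L:=\log(16m/\delta).$$

**Theorem 2.** *On $\mathcal M(\mathcal R,b)$, there is a learner that is PAC of order $k$ and exact of order $\infty$, with*
$$T(\epsilon)\le C\,\frac{mL+n\sqrt{dL}}{\epsilon^2}$$
*for all $\epsilon$. The constant $C$ is universal.*

**Theorem 3.** *Assume that $n\ge20$, that every state has $A\ge2$ actions, and that $\delta\le1/16$.*

*(i) Every learner that is PAC of order $-1$ on $\mathcal M(\{0,1\},1)$ has $T(\epsilon)\ge m\log(n/\delta)/(600\epsilon^2)$ for $\epsilon\le1/12$.*

*(ii) For all $k$ and $b$, there is a finite $\mathcal R$ such that every learner that is PAC and exact of order $k$ on $\mathcal M(\mathcal R,b)$ has*
$$T(\epsilon)\ge c\,\frac{m\log(n/\delta)+n\sqrt d}{\epsilon^2}$$
*for all small enough $\epsilon$. The constant $c>0$ is universal.*

Hence Theorem 1 is optimal up to a constant when $A$ is polynomial in $n/\delta$, and Theorem 2 is optimal up to logarithms. In short:

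> *Approximation costs the same at every order. Also resolving the ties of order $k$ costs $\sqrt k$ per state.*

## 4 THE JITTERED PLUG-IN METHOD

### 4.1 The algorithm

**Algorithm 1** Jittered plug-in.

1. Query every pair $N$ times. Compute the empirical means $\hat r$ and the empirical kernel $\hat P$.
2. Draw independent $\xi_z(y)$, uniform on $[1,1+1/N]$. Set $\tilde P(z,y)\propto\xi_z(y)\hat P(z,y)$.
3. Return any Blackwell optimal policy of $(\hat r,\tilde P)$.

The model $(\hat r,\tilde P)$ cannot serve as $M'$ in Definition 1. For instance, if $P(z)$ is uniform on $\mathcal S$, then $\mathrm{KL}(\tilde P(z)\|P(z))\ge\log(n/N)$. We need another model that is close to the truth and has the same Blackwell optimal policies.

### 4.2 One equation per pair

Let $Q^\pi:=r+\beta Pv^\pi$.

**Definition 3.** A model $(r,P)$ is *regular* if, for all $\pi$ and all $u,w\in\mathcal Z$, the order of $Q^\pi(u)-Q^\pi(w)$ is unchanged by small perturbations of $P$ that preserve its supports.

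The jitter makes $(\hat r,\tilde P)$ regular almost surely. It removes accidental ties and leaves those imposed by the supports and rewards.

**Definition 4.** In a model $(r,P)$, let $F_z(y):=v^*(y)-P(z)v^*$. The *level* and the *cluster* of $z$ are
$$\ell_z:=\min_{y\in\operatorname{supp}P(z)}\operatorname{ord}F_z(y),\qquad B_z:=\{y\in\mathcal S:\operatorname{ord}F_z(y)\ge\ell_z\}.$$
The *profile* $f_z:B_z\to\mathbb R$ is the coefficient of $\eta^{\ell_z}$ in $F_z$. We set $f_z=0$ if $\ell_z=\infty$.

The level is the first order at which the successors of $z$ differ in value. Note that $P(z)f_z=0$.

**Proposition 2 (Transfer).** *Let $(r,P)$ be regular. Suppose that the kernel $P'$ satisfies, for every $z$,*
$$\operatorname{supp}P(z)\subseteq\operatorname{supp}P'(z)\subseteq B_z\qquad\text{and}\qquad P'(z)f_z=0.\tag{3}$$
*Then $(r,P')$ and $(r,P)$ have the same Blackwell optimal policies.*

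*Sketch of the proof.* By regularity, a pair cannot influence a comparison at an order earlier than the one that decides it. Condition (3) cancels its leading influence. A count of recurrent classes shows that changing all pairs at once does not amplify the remainder. See Appendix B. □

There is no assumption that $P'$ is close to $P$. Applied to $(\hat r,\tilde P)$, the proposition leaves enough freedom to move back towards the true kernel.

**Proposition 3.** *Fix $z$ and $w>0$. With probability at least $1-12n^2e^{-w}$, there is a distribution $P'(z)$ that satisfies (3) relative to $(\hat r,\tilde P)$ and has $\mathrm{KL}(P'(z)\|P(z))\le(2w+2)/N$.*

*Sketch of the proof.* The cluster and profile depend on the samples of $z$. However, as these samples vary, the vectors $F_z$ form a chain. The chain splits into $O(n^2)$ pieces of constant level and cluster, and two Chernoff bounds control each piece. See Appendix C, which also derives Theorem 1. □

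### 4.3 Resolving ties

At a tie, sampling noise may push Algorithm 1 to a wrong side, however large $N$ is. An exact learner must guess that the tie is real. A PAC learner must also test that guess. The next result bounds the number of equations to be tested.

View $M\in\mathcal M(\mathcal R,b)$ as a family $(p_i)$ of $2m$ probability vectors, called *blocks*: the $P(z)$ and the $q(z)$. A *face* is the set of models with prescribed supports for all blocks. Let $\pi_M$ be the first Blackwell optimal policy of $M$ in a fixed enumeration. Put $d_i:=3d$ for the $n$ blocks $P(z)$ with $z\in\pi_M$, and $d_i:=1$ for the others.

**Proposition 4.** *For each block, there is a space $W_i(M)$ of functions on $\operatorname{supp}p_i$, of dimension at most $d_i$ and depending semi-algebraically on $M$, with the following property. Let $M'$ lie in the face of $M$, with $p_i'f=p_if$ for all $i$ and all $f\in W_i(M)$. Then $M'$ is a limit of models of that face in which $\pi_M$ is $k$-optimal.*

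Estimating $d_i$ averages to joint precision $\epsilon$ takes about $d_i/\epsilon^2$ samples. Testing them takes only about $\sqrt{d_i}/\epsilon^2$.

**Proposition 5.** *The class $\mathcal M(\mathcal R,b)$ is covered by compact subsets $K_1,K_2,\dots$, on each of which $\pi_M$ is a constant $\pi_j$. For each $j$, there are $\epsilon_j>0$ and a test using $O((mL+n\sqrt{dL})/\epsilon^2)$ queries, with a universal constant, such that:*

*(a) if $M\in K_j$, the test accepts with probability at least $1-\delta/2$ for all small enough $\epsilon$;*

*(b) for all $\epsilon<\epsilon_j$ and all $M\in\mathcal M(\mathcal R,b)$ with $\pi_j\notin\Pi^\epsilon_k(M)$, it accepts with probability at most $\delta/2$.*

Both propositions are proved in Appendix D.

**Algorithm 2** Guess, test, or fall back.

1. Query every pair $N:=\lceil\epsilon^{-2}\rceil$ times. Let $j$ be the least index such that the empirical model is within Euclidean distance $N^{-1/4}$ of $K_j$.
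2. If $\epsilon<\epsilon_j$, run the test of $K_j$ on fresh samples. Return $\pi_j$ if it accepts.
3. In all other cases, run Algorithm 1 on fresh samples, tuned for $(\epsilon,\delta/2)$.

*Proof of Theorem 2.* The empirical model belongs to $\mathcal M(\mathcal R,b)$, so $j$ exists. Given $j$, each of steps 2 and 3 returns a policy outside $\Pi^\epsilon_k(M)$ with probability at most $\delta/2$. The learner is therefore PAC of order $k$.

Now fix $M$, and let $j^*$ be the least index with $M\in K_{j^*}$. The finitely many earlier sets are at positive distance from $M$, and the empirical error is of order $N^{-1/2}$. Hence $\mathbb P\{j=j^*\}\to1$ as $\epsilon\to0$, and exactness follows from (a). Adding the costs of the three steps gives the bound on $T(\epsilon)$. □

### 4.4 Lower Bounds

*Sketch of the proof of Theorem 3.* Part (i) embeds $n$ bandits in a cycle. For (ii), a pair delays a unit reward by a random time in $\{1,\dots,\ell\}$, so that its value is the generating function of the delay. Two states compare this value with that of a uniform delay, shifted by $+\eta^\ell$ and by $-\eta^\ell$. The choices that are optimal under a uniform delay are then optimal under no other delay. A learner that is PAC and exact must test uniformity, and it must do so for $\Omega(n)$ such pairs. See Appendix E. □

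## 5 PERSPECTIVES

Algorithm 1 makes a single call to a Blackwell planner, such as that of Grand-Clément and Petrik (2023). Algorithm 2 is only an existence result, since its thresholds $\epsilon_j$ come from a compactness argument. An efficient version is open, as is an extension to arbitrary reward distributions. The remaining logarithmic gaps and a regret theory based on Definition 1 are further directions.

---

**General Notations.**

| SYMBOL | MEANING |
|---|---|
| $\bar y$ | the pair $(y,\pi(y))$, for the policy $\pi$ under discussion |
| $\bar P$ | the stochastic matrix on $\mathcal Z$ with $\bar P(z,\bar y)=P(z,y)$ and zeros elsewhere |
| $\operatorname{rec}(X)$ | the number of recurrent classes of a stochastic matrix $X$ |
| $\ell_z,B_z,f_z$ | level, cluster and profile (Definition 4) |
| $\mathrm{kl}$ | the divergence between Bernoulli distributions |

Thus $Q^\pi=(I-\beta\bar P)^{-1}r$ and $v^\pi(y)=Q^\pi(\bar y)$. We use freely that $\operatorname{ord}(fg)=\operatorname{ord}f+\operatorname{ord}g$ and $\operatorname{ord}(f+g)\ge\min(\operatorname{ord}f,\operatorname{ord}g)$.

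## A APPENDIX: ORDERS AND GENERIC MODELS

The eigenvalue $1$ of a stochastic matrix $X$ has algebraic multiplicity $\operatorname{rec}(X)$, and all eigenvalues have modulus at most $1$. Therefore
$$\det(I-\beta X)>0,\qquad\operatorname{ord}\det(I-\beta X)=\operatorname{rec}(X).\tag{4}$$

**Lemma 1.** *Let $\Theta$ be a convex set of models $(r,P)$ whose kernels all have the same supports. Outside a set that is null for the Lebesgue measure on the affine hull of $\Theta$, the order and sign of every $Q^\pi(u)-Q^{\pi'}(w)$ are locally constant on $\Theta$.*

*Proof.* Multiply the difference by the determinants $\det(I-\beta\bar P)$ of $\pi$ and of $\pi'$. By (4), these are positive and of constant order on $\Theta$. The product is a polynomial in $\eta$ whose coefficients are polynomials in $(r,P)$.

If all coefficients vanish on $\Theta$, there is nothing to prove. Otherwise, take the lowest coefficient that does not vanish identically. Its zero set is null, and off that set it determines the order and sign. There are finitely many differences to consider. □

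*Proof of Proposition 1.* (i) Apply Lemma 1 with the supports and deterministic rewards fixed. The orders and signs in the lemma determine all the sets $\Pi^*_k$. Suppose that $\max_z\mathrm{KL}_z(M'\|M)\to0$. Then $P'\to P$ with $\operatorname{supp}P'(z)\subseteq\operatorname{supp}P(z)$, so the supports eventually agree. Deterministic rewards are unchanged. The other means converge, because $|r'(z)-r(z)|\le\sigma\sqrt{2\mathrm{KL}_z}$ for $\sigma$-sub-Gaussian rewards. Local constancy gives the claim.

(ii) We may assume $\epsilon\sqrt D\le1/4$. Let $\pi$ be bias optimal in a model $M'$ as in Definition 1. In $M$, any target state can be reached from anywhere within $\lfloor2D\rfloor$ steps with probability at least $1/2$. By (2), this probability is at least $1/4$ in $M'$. So $M'$ has diameter at most $8D$.

For rewards in $[0,1]$, the span of the optimal bias is at most the diameter (Bartlett and Tewari, 2009). Hence $\pi$ has, in $M'$, a constant gain $g'$ and a bias $h'$ of span at most $8D$.

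Let $t:=\lceil D\rceil$ and run $\pi$ from $x$. In $M'$, the variable $\sum_{s<t}R_s+h'(X_t)$ has mean $tg'+h'(x)$. It ranges over an interval of length at most $9t$. By (2), its mean in $M$ is at least $tg'+h'(x)-9t\epsilon\sqrt D$. Iterating, the gain of $\pi$ in $M$ is at least $g'-9\epsilon\sqrt D$.

Apply the same argument to a bias optimal policy of $M$, with the two models exchanged. The interval now has length at most $2t$, so $g'\ge g^*-2\epsilon\sqrt D$. □

## B APPENDIX: PROOF OF THE TRANSFER PROPOSITION

For $y\in\operatorname{supp}P(z)$, the value $F_z(y)$ is an average of differences $v^*(y)-v^*(y')$ over $y'\in\operatorname{supp}P(z)$. Each such difference equals $F_z(y)-F_z(y')$. Hence
$$\ell_z=\min_{y,y'\in\operatorname{supp}P(z)}\operatorname{ord}\big(v^*(y)-v^*(y')\big).\tag{5}$$

Fix a Blackwell optimal policy $\pi$ of $(r,P)$. Put
$$G:=(I-\beta\bar P)^{-1},\quad Q:=Gr=Q^*,\quad Q':=(I-\beta\bar P')^{-1}r,\quad J:=\{z:\ell_z<\infty\}.$$

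**Step 1: the influence of one pair.** We claim that for $z\in J$ and all $u,w\in\mathcal Z$,
$$\operatorname{ord}\big(G(u,z)-G(w,z)\big)+\ell_z\ \ge\ \operatorname{ord}\big(Q(u)-Q(w)\big).\tag{6}$$
Choose $y,y'$ attaining (5). In $P(z)$, move a small mass $t>0$ from $y'$ to $y$. Let $Q_t$ be the resulting value of $\pi$. Subtracting the two linear systems gives
$$Q_t-Q=\beta t\,\big(Q_t(\bar y)-Q_t(\bar y')\big)\,G(\cdot,z).$$
Subtract coordinate $w$ from coordinate $u$. By regularity, the left side then has order at least $\operatorname{ord}(Q(u)-Q(w))$. By regularity again, $Q_t(\bar y)-Q_t(\bar y')$ has order exactly $\ell_z$. This proves (6).

**Step 2: the perturbation equation.** Define
$$s:=\beta(\bar P'-\bar P)Q',\qquad e:=\beta(\bar P'-\bar P)Q,\qquad E:=\beta(\bar P'-\bar P)G.$$
Direct substitution gives
$$Q'-Q=Gs,\qquad(I-E)s=e,\qquad I-E=(I-\beta\bar P')G.\tag{7}$$

We have $e(z)=\beta P'(z)F_z$. By (3), $\operatorname{ord}e(z)>\ell_z$ for $z\in J$, and $e(z)=0$ for $z\notin J$.

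For any $y_0\in B_z$,
$$E(z,z')=\beta\sum_{y\in B_z}\big(P'(z,y)-P(z,y)\big)\big(G(\bar y,z')-G(\bar y_0,z')\big).$$
Values within $B_z$ differ at order at least $\ell_z$. So (6) yields
$$\operatorname{ord}E(z,z')\ge\ell_z-\ell_{z'}\qquad(z\in\mathcal Z,\ z'\in J).\tag{8}$$
In particular $E_{J^cJ}=0$, so $I-E$ is block triangular. It is invertible by (7). It follows that $s_{J^c}=0$ and $(I-E_{JJ})s_J=e_J$.

**Step 3: the determinant.** Let $P''$ have the rows of $P$ on $J$ and those of $P'$ outside $J$. The matrix $\beta(\bar P''-\bar P)G$ has zero rows on $J$ and the rows of $E$ elsewhere. Thus
$$\det(I-E_{J^cJ^c})=\det(I-\beta\bar P'')\det G.$$
With (7) and block triangularity, this gives
$$\det(I-E_{JJ})=\frac{\det(I-\beta\bar P')}{\det(I-\beta\bar P'')}.$$
By (3), every transition of $\bar P''$ is a transition of $\bar P'$. Each recurrent class of $\bar P'$ is therefore closed for $\bar P''$, and contains a recurrent class of $\bar P''$. By (4),
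$$\operatorname{ord}\det(I-E_{JJ})=\operatorname{rec}(\bar P')-\operatorname{rec}(\bar P'')\le0.$$

**Step 4: conclusion.** Let $\Lambda:=\operatorname{diag}(\eta^{\ell_z})_{z\in J}$. By (8), all entries of $\Lambda^{-1}(I-E_{JJ})\Lambda$ have order at least $0$. Its determinant has order at most $0$. By Cramer's rule, the entries of its inverse have order at least $0$. The entries of $\Lambda^{-1}e_J$ have positive order, so $\operatorname{ord}s(z)>\ell_z$ for all $z\in J$.

Finally,
$$\big(Q'(u)-Q'(w)\big)-\big(Q(u)-Q(w)\big)=\sum_{z\in J}\big(G(u,z)-G(w,z)\big)s(z).$$
By (6), the right side vanishes if $Q(u)=Q(w)$. Otherwise, its order is strictly larger than that of $Q(u)-Q(w)$. So $Q'$ and $Q$ rank all pairs identically, ties included. In particular, $\pi$ is greedy for $Q'$, so $Q'$ solves (1) in $(r,P')$. The two models have the same greedy policies. □

## C APPENDIX: ANALYSIS OF THE JITTERED PLUG-IN

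### C.1 Proof of Proposition 3

Condition on all rewards, on the jitter, and on the transition samples of all pairs other than $z$. Write $p:=P(z)$ and $\xi:=\xi_z$. The remaining randomness is the sample $\omega=(\omega_1,\dots,\omega_N)\sim p^{\otimes N}$.

Each $\omega\in(\operatorname{supp}p)^N$ determines a model $(\hat r,\tilde P)$ and its solution $(Q^\omega,v^\omega)$. Let $F^\omega,\ell^\omega,B^\omega,f^\omega$ be the objects of Definition 4 for $z$ in that model. By construction,
$$\omega_1,\dots,\omega_N\in B^\omega,\qquad\sum_{i}\xi(\omega_i)f^\omega(\omega_i)=0.\tag{9}$$

**Step 1: the candidate distribution.** Define
$$\kappa^\omega:=-\log\min_{\lambda\in\mathbb R}\sum_{y\in B^\omega}p(y)e^{\lambda\xi(y)f^\omega(y)}.\tag{10}$$
Either $f^\omega=0$, or $f^\omega$ takes both signs on the sample. In both cases the minimum is attained.

For a minimizer $\lambda$, let $p^\circ\propto p\,e^{\lambda\xi f^\omega}\mathbf 1_{B^\omega}$. The first-order condition gives $p^\circ(\xi f^\omega)=0$, and hence $\mathrm{KL}(p^\circ\|p)=\kappa^\omega$. Set $p'\propto\xi p^\circ$. Then $p'f^\omega=0$, and the support of $p'$ is $B^\omega\cap\operatorname{supp}p$, which contains the sample. So $p'$ satisfies (3).

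Let $\alpha:=1+1/N$ and $g:=\log(p^\circ/p)$. The ratio $p'/p^\circ$ lies in $[1/\alpha,\alpha]$. Also $p^\circ g_-\le1/e$, because $t\log(1/t)\le1/e$. Therefore
$$\mathrm{KL}(p'\|p)\le\log\alpha+\alpha\,p^\circ g_+-\alpha^{-1}p^\circ g_-\le\frac1N+\alpha\kappa^\omega+\frac{\alpha-\alpha^{-1}}e\le2\kappa^\omega+\frac2N.$$
It remains to show that $\mathbb P\{N\kappa^\omega>w\}\le12n^2e^{-w}$.

**Step 2: the vectors $F^\omega$ form a chain.** Take two samples, labelled so that $a:=Q^\omega(z)-Q^{\omega'}(z)\ge0$. Let $a^*:=\max_u(Q^\omega(u)-Q^{\omega'}(u))$. Then $v^\omega-v^{\omega'}\le a^*$.

The two models agree outside $z$, so $Q^\omega(u)-Q^{\omega'}(u)\le\beta a^*$ for $u\ne z$. If $a^*>0$, the maximum must be attained at $z$. If $a^*=0$, then $a=0$. In both cases $a^*=a$. Since $\beta F^\omega(y)=\hat r(z)+\beta v^\omega(y)-Q^\omega(z)$, we get
$$\beta\big(F^\omega(y)-F^{\omega'}(y)\big)\le\beta a-a\le0\qquad\text{for all }y.$$

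**Step 3: there are few labels.** Call $(\ell^\omega,B^\omega)$ the *label* of $\omega$. A difference $v^\omega(y)-v^\omega(y')$ has order at least $-1$. By Cramer's rule on the state space, it is a polynomial of degree at most $n-1$ divided by a determinant of order at least $1$. By (5), it follows that $\ell^\omega\in\{-1,\dots,n-2,\infty\}$.

Fix one such $\ell$. The set $\{f\in\mathbb F:\operatorname{ord}f\ge\ell\}$ contains every element lying between two of its elements. Along the chain, each state therefore enters $\{y:\operatorname{ord}F^\omega(y)\ge\ell\}$ at most once and leaves it at most once. This set takes at most $2n+1$ values. So there are at most $(n+1)(2n+1)\le6n^2$ labels.

**Step 4: bracketing.** Fix a label $(\ell,B)$. By Step 2, the profiles with this label are totally ordered in $\mathbb R^B$. Let $\Omega_+$ be the set of samples with this label such that $N\kappa^\omega>w$ and $\sum_{y\in B}p(y)\xi(y)f^\omega(y)\ge0$.

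If $\Omega_+$ is nonempty, choose $\omega^0\in\Omega_+$ with the smallest profile $f^0$. The convex function in (10) has a nonnegative derivative at $0$, so it has a minimizer $\lambda_0\le0$. By (9), each $\omega\in\Omega_+$ lies in $B^N$ and satisfies $\sum_i\xi(\omega_i)f^0(\omega_i)\le0$. Hence
$$\mathbb P(\Omega_+)\le\mathbb E\prod_{i=1}^N\mathbf 1_B(\omega_i)\,e^{\lambda_0\xi(\omega_i)f^0(\omega_i)}=e^{-N\kappa^{\omega^0}}\le e^{-w}.$$
The samples with $\sum_Bp\,\xi f^\omega<0$ are treated symmetrically, using the largest profile. Summing over both signs and all labels completes the proof. □

### C.2 Proof of Theorem 1

Given the data, $\tilde P$ has a density on the set of kernels with the supports of $\hat P$. By Lemma 1, $(\hat r,\tilde P)$ is almost surely regular.

Let $w:=\log(14mn^2/\delta)>2$, and let $I_z$ be the Cramér transform of $q(z)$. Chernoff's bound on both sides of the mean gives $\mathbb P\{NI_z(\hat r(z))>w\}\le2e^{-w}$.

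When $I_z(\hat r(z))$ is finite, there is a law $q'(z)$ of mean $\hat r(z)$ with $\mathrm{KL}(q'(z)\|q(z))=I_z(\hat r(z))$. It is an exponential tilt of $q(z)$ if $\hat r(z)$ is interior to the convex hull of the support. It is a Dirac mass otherwise.

Combine this with Proposition 3. With probability at least $1-m(12n^2+2)e^{-w}\ge1-\delta$, we obtain a model $M'=(q',P')$ such that
$$\mathrm{KL}_z(M'\|M)\le\frac{3w+2}N\le\frac{4w}N\le\epsilon^2\qquad\text{for all }z.$$
Its mean rewards are $\hat r$, and its kernel satisfies (3). By Proposition 2, the output of Algorithm 1 is Blackwell optimal in $M'$. □

## D APPENDIX: RESOLVING TIES

### D.1 Proof of Proposition 4

Write $\pi:=\pi_M$ and $v:=v^\pi=v^*$. Define the spaces as follows.

- For a reward block, $W_i$ is spanned by the identity function.
- For $P(z)$ with $z\in\pi$, $W_i$ is the space of all functions on the support if $k+4\ge b$. Otherwise, it is spanned by the $k+4$ coefficients of $\eta^{-1},\dots,\eta^{k+2}$ in $v$. Its dimension is at most $\min(k+4,b)\le3d$.
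- For $P(z)$ with $z=(x,a)\notin\pi$, let $H_z(y):=r(z)+\beta v(y)-v(x)$ on $\operatorname{supp}P(z)$. Then $W_i$ is spanned by the first nonzero Laurent coefficient $h_z$ of the vector $H_z$. If $H_z=0$, it is $\{0\}$.

Blackwell optimality and each Laurent coefficient are first-order definable over the reals. Only finitely many coefficients are involved, since the degrees of these rational functions are bounded in terms of $n$. By the Tarski-Seidenberg theorem, $\pi_M$ and the spaces $W_i(M)$ depend semi-algebraically on $M$.

Let $M'$ be as in the statement, and let $v'$ be the value of $\pi$ in $M'$. The mean rewards are unchanged, so
$$v'-v=\beta(I-\beta P'_\pi)^{-1}(P'_\pi-P_\pi)v.$$
The vector $(P'_\pi-P_\pi)v$ has order at least $k+3$, and the inverse has order at least $-1$. Hence $\operatorname{ord}(v'-v)\ge k+2$.

Now let $z\notin\pi$ with $H_z\ne0$. Optimality gives $P(z)H_z\le0$, so $P'(z)h_z=P(z)h_z\le0$. In particular, $h_z$ has a negative entry. Move $P'(z)$ slightly towards that state. This makes the mean of $h_z$ negative, and hence that of $H_z$.

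Doing so for every such $z$ gives a model $M''$ in the same face, arbitrarily close to $M'$. In it, $\pi$ still has value $v'$, and $P''(z)H_z\le0$ for all $z\notin\pi$. Thus, for some real $C'\geq0$,
$$r(z)+\beta P''(z)v'-v'(x)\le C'\eta^{k+2}\qquad\text{for all }z=(x,a).$$
It follows that the optimal value of $M''$ exceeds $v'$ by at most $C'\eta^{k+1}$. For $k=\infty$, both bounds are zero. So $\pi\in\Pi^*_k(M'')$. □

### D.2 Proof of Proposition 5

**Step 1: the cover.** We use the $C^2$ cell decomposition theorem (van den Dries, 1998, Chapter 7). The domain of a semi-algebraic map can be partitioned into finitely many $C^2$ submanifolds on which the map is $C^2$. The partition can be chosen to refine any finite semi-algebraic partition.

Define
$$U_i(M):=\{\,y\mapsto p_i(y)(f(y)-p_if)\ :\ f\in W_i(M)\}.$$
Partition $\mathcal M(\mathcal R,b)$ into cells on which the face and $\pi_M$ are constant, and on which the orthogonal projector onto each $U_i(M)$ is $C^2$. Each cell is a countable union of compact sets. Enumerate all these sets as $K_1,K_2,\dots$.

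Fix $K=K_j$, contained in a cell $\Sigma$. Put
$$t_i:=2\sqrt{d_iL}+4L,\qquad c_i:=\lceil32t_i\rceil,\qquad N:=\lceil\epsilon^{-2}\rceil.$$

**Step 2: the residual.** Equip the face of $\Sigma$ with the metric
$$\|u\|_M^2:=\sum_ic_i\sum_y\frac{u_i(y)^2}{p_i(y)}.$$
It is induced by the Euclidean metric in the coordinates $2\sqrt{c_ip_i(y)}$. The nearest-point projection $\varphi$ onto $\Sigma$ in these coordinates is defined and $C^1$ near $\Sigma$. At $M\in\Sigma$, its derivative is the orthogonal projection onto the tangent space of $\Sigma$.

For $M$ in the face and near $\Sigma$, let $\psi_i(M)$ be the projection of $(M-\varphi(M))_i$ onto $U_i(\varphi(M))$, orthogonal for $\|\cdot\|_{\varphi(M)}$. Normalize it as
$$\Psi_i(M)(y):=\psi_i(M)(y)\sqrt{c_i/\varphi(M)_i(y)}.$$
These maps are $C^1$ and vanish on $\Sigma$.

Set $M^\sharp:=M-\psi(M)$. Near $\Sigma$, this model lies in the face, and $p_i\ge\varphi(M)_i/2$ entrywise. The vector $(M^\sharp-\varphi(M))_i$ sums to zero and is orthogonal to $U_i(\varphi(M))$. This says exactly that it annihilates $W_i(\varphi(M))$. By Proposition 4 at $\varphi(M)$, the model $M^\sharp$ is a limit of models of the face in which $\pi_j$ is $k$-optimal. Moreover, since $\mathrm{KL}\le\chi^2$,
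$$\mathrm{KL}(p_i^\sharp\|p_i)\le2\|\Psi_i(M)\|^2/c_i.\tag{11}$$

**Step 3: the test.** Draw two independent empirical models $\hat M$ and $\hat M'$. Each uses $c_iN$ fresh samples of block $i$. Accept if both lie in the face of $\Sigma$, both are within distance $N^{-1/4}$ of $K$, and
$$N\langle\Psi_i(\hat M),\Psi_i(\hat M')\rangle\le t_i\qquad\text{for every }i.$$
By compactness of $K$, this is well defined for small $\epsilon$. It takes $2N\sum_ic_i=O((mL+n\sqrt{dL})/\epsilon^2)$ queries.

**Step 4: fluctuations.** Suppose that, as $\epsilon\to0$, the sampled models $M_\epsilon$ lie in the face and converge to $M_0\in K$. By the central limit theorem for triangular arrays, $\sqrt N(\hat M-M_\epsilon)$ converges in law. Its limit is a standard Gaussian for $\|\cdot\|_{M_0}$ on the tangent space of the face.

The derivative of $\Psi_i$ at $M_0$ is a composition of orthogonal projections, the last one onto $U_i(M_0)$, followed by an isometry. Since $\Psi_i$ is $C^1$, the delta method gives
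$$X_\epsilon:=\sqrt N\big(\Psi_i(\hat M)-\Psi_i(M_\epsilon)\big)\ \Longrightarrow\ X.$$
Here $X$ is a centered Gaussian whose covariance is at most $I$ and has rank at most $d_i$. The second sample gives an independent copy $X'_\epsilon\Rightarrow X'$.

Let $\lambda_a$ be the eigenvalues of that covariance. For $|s|\le1/2$,
$$\mathbb Ee^{s\langle X,X'\rangle}=\prod_a(1-s^2\lambda_a^2)^{-1/2}\le e^{d_is^2}.$$
Use Chernoff's bound with $s=\min(\sqrt{L/d_i},1/2)$, and the Gaussian tail bound. For any unit vector $u$, they give
$$\mathbb P\{|\langle X,X'\rangle|\ge t_i\}\le2e^{-L},\qquad\mathbb P\{|\langle u,X+X'\rangle|\ge\sqrt{t_i}\}\le2e^{-L}.\tag{12}$$

**Step 5: proof of (a).** If $M\in K$, then $\Psi(M)=0$. The conditions on the face and the distance hold with probability tending to one. By (12), the limiting probability of rejection is at most $2m\cdot2e^{-L}=\delta/4$.

**Step 6: proof of (b).** Suppose that (b) fails. Then there is a sequence $\epsilon\to0$ with models $M_\epsilon$ such that $\pi_j\notin\Pi^\epsilon_k(M_\epsilon)$ and the test accepts with probability above $\delta/2$.

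Let $\alpha_i$ be the mass that block $i$ of $M_\epsilon$ puts outside the support prescribed by $\Sigma$. Acceptance requires all samples to fall inside, so $(1-\alpha_i)^{2c_iN}>\delta/2$. In particular,
$$-\log(1-\alpha_i)\le\epsilon^2/4.\tag{13}$$

Let $M^\circ_\epsilon$ be obtained by conditioning each block on its prescribed support. Under $M^\circ_\epsilon$, the acceptance probability is still above $\delta/2$. Also, $\hat M$ is within $N^{-1/4}$ of $M_\epsilon^\circ$ with probability tending to one. Hence the distance from $M^\circ_\epsilon$ to $K$ tends to zero. Along a subsequence, $M_\epsilon^\circ\to M_0\in K$, and $M_\epsilon^\circ$ eventually lies in the face.

Some pair $z$ has $\mathrm{KL}_z((M_\epsilon^\circ)^\sharp\|M_\epsilon)\ge\epsilon^2$. Otherwise, Step 2 and the continuity of the divergence would give $\pi_j\in\Pi^\epsilon_k(M_\epsilon)$. One of the two blocks of $z$, say $i$, contributes at least $\epsilon^2/2$.

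Undoing the conditioning adds exactly $-\log(1-\alpha_i)$ to the divergence of this block. By (11) and (13),
$$\epsilon^2/2\le2\|\Psi_i(M_\epsilon^\circ)\|^2/c_i+\epsilon^2/4.$$
So $\mu:=\sqrt N\,\Psi_i(M^\circ_\epsilon)$ satisfies $\|\mu\|^2\ge c_i/8\ge4t_i$.

Pass to a further subsequence on which $i$ is fixed and $u_\epsilon:=\mu/\|\mu\|$ converges. Under $M_\epsilon^\circ$, the statistic of block $i$ equals
$$\|\mu\|\big(\|\mu\|+\langle u_\epsilon,X_\epsilon+X_\epsilon'\rangle\big)+\langle X_\epsilon,X_\epsilon'\rangle.$$
By Step 4 and (12), it exceeds $2t_i-t_i=t_i$ with probability at least $1-4e^{-L}-o(1)$. The acceptance probability is therefore at most $\delta/4+o(1)$, a contradiction. □

## E APPENDIX: LOWER BOUNDS

### E.1 Proof of Theorem 3(i)

Arrange the states in a cycle. The actions $0,\dots,A-1$ all lead to the next state. For $\theta\in\{0,\dots,A-1\}^n$, let $M_\theta$ have the following Bernoulli rewards at state $x$:

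- action $0$ has mean $1/2+2\epsilon$;
- if $\theta_x\ne0$, action $\theta_x$ has mean $1/2+4\epsilon$;
- all other actions have mean $1/2$.

A perturbation allowed by Definition 1 keeps the transitions and moves each mean by at most $\epsilon/\sqrt2$. Hence $\Pi^\epsilon_{-1}(M_\theta)=\{\theta\}$.

Let $\mu$ be the product law under which $\theta_x=0$ with probability $1/2$, and $\theta_x$ is otherwise uniform on the nonzero actions. Consider the triples $(\theta,x,a)$ with $\theta_x=0$ and $a\ne0$. Let $\theta'$ be $\theta$ with coordinate $x$ changed to $a$. Give the triple the weight
$$\frac{2\mu(\theta')}n=\frac{2\mu(\theta)}{n(A-1)}.$$
These weights sum to one.

Put $\rho:=\mathbb P^{M_{\theta'}}\{\hat\pi=\theta\}$. For a fixed $\theta'$, the events in question are disjoint errors. So the weighted average of $\rho$ is at most $2\delta/n$. If $N(x,a)$ counts the queries of $(x,a)$, the weighted average of $\mathbb E^{M_\theta}[N(x,a)]$ is at most $2T/(n(A-1))$.

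The two models differ only at $(x,a)$, and $\mathrm{kl}(1/2,1/2+4\epsilon)\le64\epsilon^2$ for $\epsilon\le1/12$. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) gives
$$64\epsilon^2\,\mathbb E^{M_\theta}[N(x,a)]\ge\mathrm{kl}\big(\mathbb P^{M_\theta}\{\hat\pi=\theta\},\rho\big)\ge(1-\delta)\log(1/\rho)-\log2.$$
Average over the triples and apply Jensen's inequality. Since $\delta\le1/16$,
$$\frac{128\,\epsilon^2T}{n(A-1)}\ge\frac{15}{16}\log\frac n{2\delta}-\log2\ge\frac{29}{64}\log\frac n\delta.$$
The claim follows from $n(A-1)\ge m/2$. □

### E.2 Proof of Theorem 3(ii)

We take $\mathcal R\supseteq\{0,1\}$, so that part (i) applies. If $\min(k,b)<2$, then $d\le3$ and part (i) suffices. Otherwise, let $\ell$ be the largest even integer at most $\min(k,b,n/10)$. Then $\ell\ge\max(2,d/20)$. Let $n':=\lfloor n/10\rfloor$. It is enough to prove that
$$T(\epsilon)\ge n'\sqrt\ell/(32\epsilon^2)\qquad\text{for small }\epsilon.\tag{14}$$

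**The instance.** All rewards are deterministic, and zero unless specified. The model $M$ has the following states.

- There is an absorbing sink.
- A path $y_\ell\to\dots\to y_1\to\text{sink}$ pays $1$ on its last edge. Thus $v^*(y_i)=\beta^{i-1}$.
- Each of $u_1,\dots,u_{n'}$ moves to a uniformly random $y_i$. Its value is $\Phi:=\ell^{-1}\sum_{i=1}^\ell\beta^i$.
- Two paths of $\ell+1$ edges lead from $w^+$ and $w^-$ to the sink. Their rewards are the coefficients of the polynomials $\Phi\pm(1-\beta)^\ell$ in $\beta$. Thus $v^*(w^\pm)=\Phi\pm\eta^\ell$.
- For each $j\le n'$ and each sign, a state $x_j^\pm$ chooses between moving to $u_j$ and moving to $w^\pm$.

This takes $3\ell+3+3n'\le n$ states. Make the remaining states absorbing. Complete every action set with self-loops of reward $-1$, which do not change $v^*$. Let $\mathcal R$ contain all the rewards used.

**One event forces uniformity.** Let $\mathcal E$ be the event that, for every $j$, the output moves from $x_j^+$ to $w^+$ and from $x_j^-$ to $u_j$. In $M$, any other choice at these states loses an amount of order at most $\ell\le k$. By exactness, $\mathbb P^M(\mathcal E)\ge1-\delta$ for small $\epsilon$.

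Now change the laws at the states $u_1,\dots,u_{n'}$ within their supports, and suppose that the law $p'$ at some $u_j$ is not uniform. The difference $\sum_ip'(y_i)\beta^i-\Phi$ is $\beta$ times a nonzero polynomial of degree at most $\ell-1$. Its order is therefore at most $\ell-1$.

If this difference is positive, the choice prescribed by $\mathcal E$ at $x_j^+$ loses an amount of that order. If it is negative, the choice at $x_j^-$ does. So a policy as in $\mathcal E$ is $k$-optimal only if all these laws are uniform.

**The alternatives.** Let $\epsilon<1/2$. For $\sigma\in\{\pm1\}^{\ell/2}$, let $M_{j,\sigma}$ differ from $M$ only at $u_j$, where the law is
$$p_\sigma(y_{2i-1})=\frac{1+2\epsilon\sigma_i}\ell,\qquad p_\sigma(y_{2i})=\frac{1-2\epsilon\sigma_i}\ell.$$
We have $\mathrm{KL}(\text{uniform}\,\|\,p_\sigma)=-\frac12\log(1-4\epsilon^2)>\epsilon^2$. Definition 1 cannot alter the deterministic parts of the model. Hence no policy as in $\mathcal E$ belongs to $\Pi^\epsilon_k(M_{j,\sigma})$, and $\mathbb P^{M_{j,\sigma}}(\mathcal E)\le\delta$.

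**The testing bound.** Choose $j$ such that the number $N_j$ of queries at $u_j$ has mean at most $T/n'$ in $M$. Put $s:=\lfloor4T/n'\rfloor$. By Markov's inequality, the event $\mathcal E\cap\{N_j\le s\}$ has probability at least $3/4-\delta$ in $M$. It has probability at most $\delta$ in every $M_{j,\sigma}$.

This event depends on the law at $u_j$ only through its first $s$ samples. For uniform $\sigma$, the total variation between $\text{uniform}^{\otimes s}$ and the mixture $\mathbb E_\sigma\,p_\sigma^{\otimes s}$ is therefore at least $3/4-2\delta\ge5/8$.

On the other hand, as in Paninski (2008), the $\chi^2$ divergence of the mixture from the uniform law satisfies
$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\Big(1+\frac{8\epsilon^2}\ell\sum_{i\le\ell/2}\sigma_i\sigma_i'\Big)^s\le\exp\Big(\frac{16s^2\epsilon^4}\ell\Big).$$
If $s\le\sqrt\ell/(8\epsilon^2)$, the total variation is at most $\frac12\sqrt{e^{1/4}-1}<0.27$, a contradiction. Hence $4T/n'\ge s>\sqrt\ell/(8\epsilon^2)$, which proves (14). □
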